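# Distributed Computing with Oblivious Channel Noise at Square-Root Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose $n$ users must run an asynchronous protocol $\pi$ over $m$ private synchronous channels, on which an adversary has fixed $T$ bit flips in advance. The protocol sends $L$ bits, in messages of average length $\alpha$, and none of $L,\alpha,T$ is known. Aggarwal, Dani, Hayes and Saia simulate $\pi$, with failure probability $\delta$, using $O(L+(L/\alpha)\log(nL/\delta)+T)$ bits.

We improve both overhead terms in their model, where silence, listening and local computation are free. First, we replace $T$ by $\min\{T,\tilde O(\sqrt{mT})\}$. Outputs still arrive in time linear in $T$, although a user may need time quadratic in $T$ to stop. Second, with a further slowdown of $(n(L+T)/\delta)^\varepsilon$, for any constant $\varepsilon>0$, we send only $O(L+\min\{T,\sqrt{mT}\})$ bits, even for one-bit messages.

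For channels on which one endpoint listens at a time, we show that the trade-off between slowdown and logarithmic overhead is tight in the worst case when $\delta\le1/n$. Under a second convention for silence, in which our algorithm also works, we show that the term $\sqrt{mT}$ is nearly optimal for polynomial latency.

## 1 Introduction

Picture a network of users running a distributed protocol while an adversary tampers with their channels. She knows the protocol and the inputs, and her budget is finite but unknown. The natural defense is to repeat each damaged message until it gets through. The users then spend about as much as she does, and they also pay to authenticate every message. Are these two costs unavoidable?

Aggarwal, Dani, Hayes and Saia [1, 2] gave a compiler that pays both. We show that both can be reduced. The adversary cannot observe a private channel, so she does not know *when* it is in use. A user who transmits at a few secret moments is expensive to jam and hard to impersonate. The difficulty is that the users start with no shared secrets, and that any of them may leave at any time.

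**Our Problem and Result.** There are $n\ge2$ users and $m$ channels, in an arbitrary, unknown topology. For the execution of $\pi$ that is generated, let $L$ be the number of bits and $\alpha$ the average message length. A communication path $p$ of this execution has $h_p$ messages, of total length $\Lambda_p$, and its channels suffer $T_p$ flips. Logarithms are base 2, and
$$K=\log\frac{n(L+T)}{\delta}.$$

Our compiler has an exponent $\gamma\in[1/2,1]$ and a *slowdown* $\sigma$. The slowdown is either a fixed number $\sigma\ge2$, or $\sigma=(n(L+T)/\delta)^\varepsilon$ with $\varepsilon\in(0,1]$. In the second case the users are told only $\varepsilon$. Put $J=\lceil K/\log\sigma\rceil$.

**Theorem 1.1.** *Let $\pi$ be an asynchronous protocol and let $\delta\in(0,1)$. In the model of Section 1.2, Algorithm 5 compiles $\pi$ into a protocol $\pi'$ such that, for every fixed finite set of $T$ flips, the following hold with probability at least $1-\delta$.*

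1. *Every user stops, holding its part of a valid transcript of $\pi$.*
2. *The number of bits sent is*
$$O\Big(L+\frac{L}{\alpha}J+\min\{T,\ (mJ)^{1-\gamma}T^\gamma\}\Big).$$
3. *Every user has its output by time $O(\sigma\max_p\{\Lambda_p+h_pK+T_p\})$, and stops by time $O(\sigma\max_p\{\Lambda_p+h_pK+T_p^{1/\gamma}\})$.*

The hidden constants are absolute. Three settings are of particular interest.

- With $\sigma=2$ and $\gamma=1$ we recover the main theorem of [1], since $(L/\alpha)\log(1+T/L)=O(T)$. Here we read $\alpha$ in their latency bound as the average length $\Lambda_p/h_p$ along $p$.
- With $\sigma=2$ and $\gamma=1/2$, the noise term drops to $\min\{T,\sqrt{mKT}\}$, and the bound on output time is unchanged.
- With constant $\varepsilon$ and $\gamma=1/2$, the cost is $O(L+\min\{T,\sqrt{mT}\})$. In particular it is $O(L+T)$ for every $\alpha$, whereas [1] needs $\alpha=\Omega(\log(nL/\delta))$ for this.

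We complement the theorem with two lower bounds. Let $\pi_n$ be the protocol on the path $1,\dots,n$ in which each user $e<n$ immediately sends an input bit $x_e$ to user $e+1$, who outputs it. It has $L=m=n-1$.

**Theorem 1.2.** *Let $\delta\le2^{-8}$ and $\sigma\ge2$. Suppose an algorithm simulates $\pi_n$ with failure probability at most $\delta$, for every input and every finite noise pattern. Suppose also that without noise, on every input and with probability at least $3/4$, it produces all outputs correctly within $\sigma\log(1/\delta)$ steps and sends at most $B$ bits. Then $B=\Omega(L\lceil\log(1/\delta)/\log\sigma\rceil)$.*

So for $\delta\le\min\{1/n,2^{-8}\}$ the factor $J$ is optimal in the worst case, and constant overhead requires polynomial slowdown. The second bound concerns *additive silence*, a variant of the model in which Theorem 1.1 also holds.

**Theorem 1.3.** *Assume additive silence. Suppose that for every input and every set of at most $T$ flips, with probability at least $9/10$, an algorithm for $\pi_n$ produces all outputs correctly within $\tau$ steps and sends at most $B$ bits. Then*
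$$B\ \ge\ 0.3\,m\left\lfloor\sqrt{\frac{T}{802\,m\log(\tau+1)}}\right\rfloor.$$

### 1.1 Related Work

**Interactive Communication.** Coding for interactive protocols began with Schulman [16]. Multiparty schemes such as [7, 10] assume a bound on the fraction of corrupted transmissions. Dani et al. [8] introduced unknown $T$ for two parties. They obtained $L+O(\sqrt{L(T+1)\log L}+T)$ expected bits and showed that privacy is necessary.

Fargion, Gelles and Gupta [9] obtained length $O(L+T)$ and failure probability $2^{-\Omega(L)}$, for two parties and known $L$. Their $\Omega(L+T)$ lower bound counts every round as a transmission, so it does not conflict with Theorem 1.1.

The closest work is [1, 2], which to our knowledge has the best previous bound for $n$ users and unknown $T$. We take from it the model, the plan of simulating each channel separately, and security parameters that grow with the clock.

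**Silence and Jamming.** Carrying information by timing and silence is a known technique [3, 12]. So is authentication by signals that are hard to erase [6]. Key agreement under jamming is studied in [4, 17], and our beacons are superimposed codes in the spirit of [4, 13].

King, Pettie, Saia and Young [14] deliver one message against a jammer at expected cost $O(\sqrt T+1)$, or $O(T^{0.62}+1)$ if the receiver can be impersonated. Their model is incomparable with ours: listening is charged and the jammer is adaptive, but the sender cannot be impersonated. Our alarms adapt their idea that a user should have to pay to keep its neighbor waiting.

### 1.2 Formal Model

**Asynchrony of $\pi$.** Each user has an automaton. It reacts to the start of the protocol, and to each delivered message, by sending finitely many nonempty messages and possibly terminating with an output. Messages from one user to another arrive in order, and a terminated automaton discards them. We assume that any execution in which every message eventually arrives is finite and leaves all automata terminated. Coins of $\pi$ count as inputs, and $L\ge1$.

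A *communication path* is a sequence of messages. Each one either was sent in reaction to its predecessor, or is the next message with the same sender and recipient. Each channel is counted once in $T_p$.

**Synchrony of $\pi'$.** The users share a clock. Each time step on a channel has a direction, fixed in advance and known to both endpoints. One endpoint sends a bit or stays silent, and only the other listens. We count the bits sent. A user is *running* until it stops, and is silent afterwards.

**Silence on the Channel.** As in the main theorem of [1], the adversary fixes $T$ (time, channel) pairs, independently of the users' coins. In particular, she cannot react to the times at which they transmit. On a given channel, let $f_t=1$ if step $t$ is flipped, and $f_t=0$ otherwise. A bit $x$ sent at step $t$ arrives as $y_t=x\oplus f_t$.

For silent steps we use the convention of [1]. The first received bit of a silent run is chosen by the adversary at no cost, and each later one is $y_t=y_{t-1}\oplus f_t$.

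The alternative, *additive silence*, sets $y_t=f_t$ on every silent step. This is how [9] treats a party that has left. Theorems 1.1 and 1.2 hold under both conventions.

**Additional Assumptions.** The users know $n$ and $\delta$. They have private coins and no shared randomness. As in [1], local computation is instantaneous. We rely on this to find our codes by exhaustive search, and we claim no computational efficiency.

### 1.3 Overview of Our Result

Each endpoint of a channel draws a short key, which determines a sparse, secret set of times at which it can be reached. Interfering with those times requires noise over a whole window, and the receiver can see that much noise. A sender who knows the key can therefore answer jamming by spreading the same number of bits over a longer window.

To learn the key, we use a list-decodable *beacon* of about $\sqrt W$ bits in a window of length $W$. Unless the window is visibly jammed, the listener obtains about $\sqrt W$ candidates at most, and can afford to answer all of them. Only the answer sent to the true key is read.

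Finally, a sender must distinguish a jammed neighbor from one that has left. A user who sees a jammed window of length $W$ sends about $W^\gamma$ *alarms*, which the adversary is very unlikely to hide. A sender who has counted $X$ alarms can then safely give up after about $X^{1/\gamma}$ rounds.

### 1.4 Rate

Let $L'$ be the number of bits sent by $\pi'$. For one-bit messages and $T<L$, the bound of [1] is $L'/L=O(\log(nL/\delta))$. With constant $\varepsilon$ and $\gamma=1/2$, Theorem 1.1 gives $L'/L=O(1)$ for all $T\le\max\{L,L^2/m\}$.

### 1.5 Paper Organization

Section 2 presents the algorithm, and Section 3 proves Theorem 1.1. Section 4 proves the lower bounds, and Section 5 lists open problems.

## 2 Our Algorithm

### 2.1 Notation and Definitions

**Slots and Pulses.** A *slot* is three consecutive steps in one direction. The sender either leaves it *empty*, or sends a *pulse*: silence, then 0, then 1. The slot is *lit* if the three received bits are not all equal.

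Let $f_1,f_2,f_3$ be the flips in a slot. The slot is *dirty* if $(f_2,f_3)\ne(0,0)$. Under additive silence, it is instead dirty if $f_1,f_2,f_3$ are not all equal. In both cases a dirty slot contains a flip, and

> (∗) an empty slot is lit exactly when it is dirty, and a pulse in a slot that is not dirty makes it lit.

This is the only property of the channel that the algorithm uses.

**Epochs, Rounds and Windows.** Let $k_0$ be the least even integer that is at least $\max\{20,\log(n/\delta)\}$. Epoch $i\ge0$ has parameter $k_i=2^ik_0$. According to the type of slowdown, set
$$b_i=\max\{20,\min\{k_i,\lfloor\tfrac12\log\sigma\rfloor\}\}\qquad\text{or}\qquad b_i=\max\{20,\lfloor\varepsilon k_i/12\rfloor\}.$$
We omit the index $i$ when the epoch is fixed. Put
$$q=2^b,\qquad d=\lceil10k/b\rceil,\qquad j=128d,\qquad w_\ell=j2^\ell.$$
Then $2^{20}\le q\le2^k$, $\ q^d\ge2^{10k}$, and $j\le64k\le2^k$.

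The epoch has $2^k$ *rounds*. Each direction of a channel is time-sliced into six *lanes*, called alarm, beacon, echo, confirm, data and ack. In every round, each lane gets $jq$ *cells* of $q$ slots each. A round thus takes $36jq^2$ steps.

For $0\le\ell\le k/2$, partition the epoch into intervals of $4^\ell$ rounds, the *windows of level $\ell$*. The window of the same level following $W$ is $W^+$. On a given lane, a window of level $\ell$ is *loud* if more than $2j4^\ell$ of its slots are lit.

A *key* is a string of $10k$ bits. A *payload* is a string of $13k$ bits, padded when necessary.

**Codes.** All users take the lexicographically first objects satisfying the following lemmas.

**Lemma 2.1.** *(a) There is a map $\mathrm{enc}$ from payloads to $[q]^j$ such that the words of distinct payloads agree in fewer than $j/2$ positions.*

*(b) For each level $\ell$, one can assign to every key $\kappa$ a set $B_\ell(\kappa)$ of $w_\ell$ slot positions in a level-$\ell$ window, so that distinct keys share fewer than $d$ positions.*

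*Proof.* Choose the words greedily. In (a), each choice excludes at most a fraction $2^jq^{-j/2}\le q^{-j/4}\le2^{-13k}$ of $[q]^j$.

In (b), divide the window into $w_\ell$ segments of $q^22^\ell$ slots, and use one slot from each. Each choice excludes at most a fraction
$$\binom{w_\ell}{d}(q^22^\ell)^{-d}\le(128\mathrm e/q^2)^d\le q^{-d}\le2^{-10k}.\qquad\square$$

**Lemma 2.2.** *Let $S$ be a set of at most $3j4^\ell$ slots in a level-$\ell$ window, and let $a\ge w_\ell/4$. At most $|S|/(a-w_\ell/8)$ keys satisfy $|B_\ell(\kappa)\cap S|\ge a$.*

*Proof.* Let $s_0=w_\ell/(4d)=32\cdot2^\ell$. Any $s\le s_0$ such keys cover at least $sa-\binom s2d\ge s(a-w_\ell/8)$ slots of $S$. For $s=s_0$ this is at least $4j4^\ell>|S|$. So there are fewer than $s_0$ such keys, and the inequality applies to all of them together. $\square$

The next lemma uses a standard argument for shortening random seeds, as in [15].

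**Lemma 2.3.** *One can assign to each key $\kappa$ and window $W$ an* address *$A_W(\kappa)$, a sequence of $j$ cells of $W$, with these properties.*

*(a) For fixed $\kappa$, no cell occurs twice, within one address or in two addresses.*

*(b) If $W$ has level $\ell$ and $S$ is a set of at most $9j4^\ell$ cells, then fewer than $2^{3k}$ keys have $j/4$ or more cells of $A_W(\kappa)$ in $S$.*

*Proof.* Treat the keys independently. For each key, process the windows in increasing order of level, drawing each cell uniformly from the unused cells of its window. Fewer than $2j4^\ell$ of the $jq4^\ell$ cells have been used at that point. Hence, whatever the earlier draws, a draw lands in $S$ with probability at most $18/q$.

At least $j/4$ draws therefore land in $S$ with probability at most
$$2^j(18/q)^{j/4}\le q^{-j/8}\le2^{-160k}.$$
Let $R=2^{3k}$. The probability that this happens for $R$ keys is at most $2^{-150kR}$. A lane has $2^kjq\le R$ cells, so there are at most $2^{k+1}2^R$ pairs $(W,S)$. A union bound finishes the proof. $\square$

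**Primitives.** Let $W$ be a level-$\ell$ window on some lane.

- To *post* a payload $x$ to a key $\kappa$ in $W$, send a pulse in slot $\mathrm{enc}(x)_h$ of the $h$-th cell of $A_W(\kappa)$, for each $h\le j$.
- $\mathrm{Read}(W)$, called by the owner of $\kappa$, returns $\bot$ if $W$ is loud. Otherwise it looks for a payload $x$ such that, for more than $3j/4$ indices $h$, slot $\mathrm{enc}(x)_h$ is the only lit slot in the $h$-th cell of $A_W(\kappa)$. There is at most one such $x$, by Lemma 2.1. It returns $x$, or $\bot$ if there is none.
- To send a *beacon* in $W$, the owner of $\kappa$ sends pulses in $B_\ell(\kappa)$.
- $\mathrm{Candidates}(W)$ is empty if $W$ is loud. Otherwise it lists the keys $\kappa$ for which at least $3w_\ell/4$ slots of $B_\ell(\kappa)$ are lit.
- An *alarm* is a level-0 beacon on the alarm lane. An alarm is *heard* in a round if at least $j/2$ slots of the incoming alarm lane are lit.

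A user *examines* a window by calling Read or Candidates on it when the window ends.

### 2.2 Algorithm Overview

Both endpoints of every channel run Algorithms 1–4 concurrently. We describe them for Alice, whose neighbor is Bob.

Alice keeps a queue of messages for Bob. She transmits them in consecutively numbered *chunks*, one *current* chunk at a time. A message leaves the queue when its last chunk is acknowledged. The *age* of the current chunk is the number of rounds of the present epoch in which it has been current.

At the start of each epoch, Alice draws a fresh uniform key $\kappa_A$ for this channel and forgets Bob's key $\kappa_B$. She also resets her levels and alarm counts, and falls *asleep*. Unfinished stages and attempts are cut off. Queues, current chunks, sequence numbers, received data and any decision to abandon Bob are kept.

Let $\lambda_A$ be the largest level of a loud window that she has examined in this epoch, or 0 if there is none. Let $X_A$ be the number of rounds of this epoch in which she has sent or heard an alarm.

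**Algorithm 1 (Alarms).**

1. Wake at the start of the first round in which there is a current chunk, or which follows a round of this epoch in which an alarm was heard.
2. Once awake, send an alarm in every round at whose start fewer than $4^{\gamma\lambda_A}$ of your own alarms have been sent in this epoch.

**Algorithm 2 (Key exchange).** On waking, run stages $\ell=0,1,\dots$, where stage $\ell$ lasts $3\cdot4^\ell$ rounds. Repeat steps 1–3 in each of the at most three level-$\ell$ windows contained in the stage. Let $W_\ell$ be the first of these windows that avoids the first and last rounds of the stage. It exists, unless the epoch ends first, because $3\cdot4^\ell-2\ge2\cdot4^\ell-1$.

1. If $\ell=0$, or if $W_{\ell-1}$ was loud on the incoming beacon, echo or confirm lane, send a beacon on the beacon lane.
2. For each candidate $\kappa$ found in stage $\ell-1$, post $\kappa_A$ to $\kappa$ on the echo lane.
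3. If a key $\kappa$ was read on the echo lane in stage $\ell-1$, post $\kappa_A$ to $\kappa$ on the confirm lane.
4. Call $\mathrm{Candidates}(W_\ell)$ on the incoming beacon lane. Call $\mathrm{Read}(W_\ell)$ on the incoming echo and confirm lanes, and record any key read as Bob's.

**Algorithm 3 (Sending).** The level $\ell$ is 0 at the start of the epoch. Whenever there is a current chunk, Bob's key is recorded and no attempt is under way, make the following *attempt*.

1. Let $W$ be the first level-$\ell$ window starting now or later. In $W$, on the data lane, post to Bob's key a payload containing $\kappa_A$, the chunk, its sequence number and an end-of-message flag.
2. Call $\mathrm{Read}(W^+)$ on the incoming ack lane. If it returns a payload, the attempt *succeeds*: the chunk is acknowledged and $\ell\leftarrow\max\{\ell-1,0\}$. Otherwise the attempt *fails* and $\ell\leftarrow\ell+1$.

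If at the end of any round the current chunk has age greater than $1000X_A^{1/\gamma}$, *abandon* Bob: end the attempt and discard all present and future messages for him.

An attempt at level $\ell$ lasts fewer than $3\cdot4^\ell$ rounds. Chunks have at most $k$ bits and sequence numbers are below $2^{k+1}$, so the payload fits in $13k$ bits.

**Algorithm 4 (Receiving).** Call $\mathrm{Read}(W)$ on every window $W$, of every level, on the incoming data lane. Whenever it returns a payload:

1. Accept the chunk if its sequence number is the next one expected.
2. In any case, post a fixed acknowledgment in $W^+$ on the ack lane, to the key contained in the payload.

### 2.3 Failure Events

A level-$\ell$ window on a lane is *light* if it has at most $3j4^\ell$ dirty slots. A key $\kappa$ is a *suspect* of a light window if at least $w_\ell/4$ slots of $B_\ell(\kappa)$ are dirty. By Lemma 2.2, a light window with $D$ dirty slots has at most
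$$8D/w_\ell\le24\cdot2^\ell\tag{1}$$
suspects. For each key $\kappa_A$ we define three failure events.

1. **Exposed Beacon.** The key $\kappa_A$ is a suspect of a light window on Alice's outgoing alarm or beacon lane.
2. **Spoiled Address.** For some light window $W$ on her incoming echo, confirm, data or ack lane, at least $j/4$ cells of $A_W(\kappa_A)$ contain a dirty slot.
3. **Crowded Echo.** There are a light level-$\ell$ window $W'$ on her outgoing beacon lane and a light level-$(\ell+1)$ window $W$ on her incoming echo lane with the following property. At least $j/4$ cells of $A_W(\kappa_A)$ either contain a dirty slot or lie in $A_W(\kappa)$ for some suspect $\kappa$ of $W'$.

These events depend only on the flips and the key, and not on the course of the execution. This is what allows a key to be reused throughout an epoch.

### 2.4 The protocol $\pi'$

**Algorithm 5 (run by each user).** Start the automaton of $\pi$, and run Algorithms 1–4 on every incident channel. At time 0, and at the end of each round after those algorithms have acted:

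1. Deliver every newly completed incoming message to the automaton. Queue the messages that the automaton has sent.
2. For each nonempty queue with no current chunk, make the next $k$ bits of its first message current, or all its remaining bits if there are fewer. Here $k$ is the parameter of the coming round.
3. If the automaton has terminated, produce its output. If in addition all queues are empty, stop.

## 3 Analysis

We first bound the probability of the failure events. The rest of the analysis is deterministic.

### 3.1 Probability of Failure

**Lemma 3.1.** *With probability at least $1-\delta$, no failure event occurs.*

*Proof.* Regard all keys as drawn in advance, and count the bad values of one key. By (1), at most
$$2\sum_\ell2^k4^{-\ell}\cdot24\cdot2^\ell\le96\cdot2^k$$
values cause Exposed Beacon.

A lane has fewer than $2^{k+1}$ windows. So by Lemma 2.3, at most $8\cdot2^{4k}$ values cause Spoiled Address.

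In Crowded Echo, each pair $(W',W)$ determines a set of at most $3j4^{\ell+1}+24j2^\ell\le9j4^{\ell+1}$ cells. By Lemma 2.3 again, at most $4\cdot2^{5k}$ values cause this event.

Thus a key is bad with probability at most $5\cdot2^{-5k}$. An epoch has at most $n^2\le2^{2k}$ keys, and $\sum_i5\cdot2^{-3k_i}\le2^{-k_0}\le\delta$. $\square$

### 3.2 Correctness

From now on we assume that no failure event occurs. Lemmas 3.2–3.5 concern one channel and one epoch.

**Lemma 3.2.** *Every alarm sent to a running user is heard. Hearing an alarm that was not sent requires $j/2$ dirty slots on that lane in that round. If both users wake, they do so at most one round apart.*

*Proof.* Consider the round of an alarm. If this window is light, fewer than $j/4$ of the alarm's slots are dirty, so more than $3j/4$ are lit. If it is not light, more than $2j$ empty slots are dirty, and these are lit. The second claim follows from (∗). The third holds because a user sends an alarm in the round in which it wakes. $\square$

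Consequently, if both users wake, each one's window $W_\ell$ lies inside the other's stage $\ell$.

In the next lemma, a transmission may be *incomplete* because its sender stopped partway through.

**Lemma 3.3.** *Suppose Bob examines a level-$\ell$ window $W$ on some lane.*

*(a) If $W$ is loud, it has more than $j4^\ell$ dirty slots. Otherwise it is light.*

*(b) Candidates returns at most $4\cdot2^\ell$ keys, each of which is $\kappa_A$ or a suspect. It returns $\kappa_A$ only if Alice sent at least part of a beacon in $W$. It does return $\kappa_A$ if she sent a complete beacon and $W$ is not loud.*

*(c) Read returns a payload only if Alice posted it, at least in part, to $\kappa_B$ in $W$. It does return that payload if the post was complete and $W$ is not loud.*

*The same holds with the users exchanged.*

*Proof.* We use induction on the last round of $W$, for both users together. Alice's transmissions in $W$ are determined by calls that ended earlier. In particular, every key she has read so far is $\kappa_B$.

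(a) We claim that Alice sends at most $j4^\ell$ pulses in $W$ on this lane.

- On the beacon and confirm lanes she sends at most one beacon or one post.
- On the echo lane she makes no post if $\ell=0$. Otherwise she makes at most $4\cdot2^{\ell-1}\le4^\ell$ posts, by (b).
- Her data posts occupy pairwise disjoint windows, and at most $4^\ell$ of these meet $W$.
- By (c), each of her acknowledgments occupies the second window of one of Bob's attempts. These windows are also pairwise disjoint.

By (∗), the numbers of lit and dirty slots therefore differ by at most $j4^\ell$. This proves (a).

For (b) and (c) we may assume that $W$ is not loud, and hence is light.

(b) Apply Lemma 2.2 to the lit slots with $a=3w_\ell/4$. This gives at most $(16/5)2^\ell$ candidates. A candidate other than $\kappa_A$ shares fewer than $d\le w_\ell/2$ slots with Alice's beacon, so at least $w_\ell/4$ of its slots are dirty. Since Exposed Beacon does not occur, fewer than $w_\ell/4$ slots of $B_\ell(\kappa_A)$ are dirty. Both claims about $\kappa_A$ now follow from (∗).

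(c) Alice makes at most one post to $\kappa_B$ in the window $W$. Call a cell of $A_W(\kappa_B)$ *spoiled* if it contains a dirty slot or a pulse from any other post.

On the confirm, data and ack lanes, all her posts go to $\kappa_B$. Posts belonging to other windows avoid $A_W(\kappa_B)$, by Lemma 2.3(a). On the echo lane, any other posts in $W$ go to suspects of a single light window of level $\ell-1$, by (a) and (b). Since neither Spoiled Address nor Crowded Echo occurs, fewer than $j/4$ cells are spoiled.

An unspoiled cell shows exactly the pulse of the post to $\kappa_B$, if that pulse was sent, and otherwise shows nothing. So a complete post is read. Conversely, if $x$ is read, then more than $j/2$ unspoiled cells match $\mathrm{enc}(x)$. A post was therefore made, and its payload is $x$ by Lemma 2.1(a). $\square$

Let $t$ be the number of flips on this channel in this epoch, divided by $j$. Let $\lambda=\max\{\lambda_A,\lambda_B\}$. Lemma 3.3(a) gives
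$$4^\lambda\le\max\{1,t\}.\tag{2}$$
Hence each user sends at most $1+\min\{t,t^\gamma\}$ alarms. By Lemma 3.2, at most $2t$ false alarms are heard, so $X_A\le2+4t$. The rule for abandoning now gives, whether or not Bob is running,
$$\text{every chunk has age }O\big((1+t)^{1/\gamma}\big).\tag{3}$$

**Lemma 3.4.** *Suppose both users have been running up to the present moment.*

*(a) If Alice has been awake for $r$ rounds without recording Bob's key, then $r<256\cdot4^\lambda$.*

*(b) In every failed attempt so far, $W$ was loud on the data lane or $W^+$ was loud on the ack lane.*

*(c) Alice's current chunk has age at most $300\cdot4^\lambda$.*

*Proof.* (a) Call a stage *noisy* if either user finds a loud window in step 4 of that stage. We claim that once both users have completed three consecutive stages that are not noisy, both keys are recorded.

Take the first such triple $\ell,\ell+1,\ell+2$. Either $\ell=0$ or stage $\ell-1$ was noisy, so some user $P$ sends a beacon in stage $\ell$. By Lemma 3.3, the other user $Q$ lists $\kappa_P$. Then $P$ reads $\kappa_Q$ on the echo lane in stage $\ell+1$, and $Q$ reads $\kappa_P$ on the confirm lane in stage $\ell+2$. This proves the claim.

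Part (a) is trivial if $r<64$. Otherwise choose $\ell$ with $4^{\ell+3}\le r<4^{\ell+4}$. Stages $0,\dots,\ell+2$ take $4^{\ell+3}-1$ rounds, so both users have completed them. One of the last three was noisy, and thus $\lambda\ge\ell$.

(b) If neither window is loud, then by Lemma 3.3(c) Bob reads the post and Alice reads his acknowledgment.

(c) By (b), no attempt has had level above $\lambda+1$. Once the key is recorded, the attempts for one chunk follow each other without gaps, at increasing levels. They take at most $\sum_{\ell\le\lambda+1}3\cdot4^\ell<16\cdot4^\lambda$ rounds. Add the bound from (a). $\square$

**Lemma 3.5.** *Alice abandons Bob only if he has stopped.*

*Proof.* Suppose Bob has been running throughout, and her chunk has age $a>1000X_A^{1/\gamma}$. She sent an alarm on waking, so $a>1000$.

When the age was $\lceil a/2\rceil$, both users were awake, and Lemma 3.4(c) gave $4^\lambda\ge a/600$. From then on, the user attaining this maximum sent an alarm in every round until it had sent at least $(a/600)^\gamma$ in total. The remaining $\lfloor a/2\rfloor$ rounds suffice for this.

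Alice sent or heard each of these alarms. So $X_A\ge(a/600)^\gamma$, that is, $a\le600X_A^{1/\gamma}$. This is a contradiction. $\square$

**Lemma 3.6.** *The protocol $\pi'$ produces a valid execution of $\pi$, and every user stops.*

*Proof.* By Lemma 3.3(c), a user reads only chunks that were really sent, and a chunk is acknowledged only after it has been read. The sequence numbers then ensure that chunks are accepted in order, without omission or repetition.

All sufficiently late epochs have no flips. By (3), every current chunk is therefore eventually acknowledged or discarded. By Lemma 3.5, messages are discarded by their sender only if the recipient's automaton has terminated.

So the automata perform an execution of $\pi$ in which every message arrives or is discarded at a terminated automaton. This execution is finite, and all automata terminate. The queues then empty, and every user stops. $\square$

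### 3.3 Resource Costs

Let $i^*$ be the last epoch in which some user is running.

**Lemma 3.7.** *If $i^*\ge1$, then $2^{k_{i^*-1}}=O((L+T)^3)$. In all cases, every $i\le i^*$ satisfies $k_i\le6K+O(1)$, $\ q_i^2=O(\sigma)$ and $j_i=O(J)$.*

*Proof.* In each round in which a user is running, some chunk is current. Otherwise all queues would be empty, the execution of $\pi$ would be complete, and everyone would have stopped.

There are at most $L$ chunks. By (3), each is current for $O((1+T)^2)$ rounds of epoch $i^*-1$. This gives the first claim. The bound on $k_i$ follows from $k_{i^*}=2k_{i^*-1}$, or from the definition of $k_0$ if $i^*=0$.

For a fixed slowdown we have $q_i^2\le\max\{2^{40},\sigma\}$ and $b_i\ge\min\{k_i,\frac14\log\sigma\}$. For the other type we have $q_i^2\le\max\{2^{40},2^{\varepsilon k_i/6}\}$ and $b_i\ge\varepsilon k_i/24$. The last two claims follow in each case. $\square$

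**Lemma 3.8.** *Suppose $c$ chunks are current at some time on a given channel in a given epoch. Then $O(j(c+\min\{t,t^\gamma\}))$ bits are sent on that channel in that epoch.*

*Proof.* If $c=0$ and $t<1/2$, nobody wakes and no data is read, so nothing is sent. Otherwise $c+\min\{t,t^\gamma\}\ge1/2$. It then suffices to prove a bound of $O(1+c+t^\gamma)$, in units of $j$ pulses.

*Alarms.* These cost $O(1+t^\gamma)$, as noted after (2).

*Beacons.* A beacon in stage $\ell\ge1$ requires $4^{\ell-1}<t$, and costs at most $3\cdot2^\ell$ with its repetitions. So beacons cost $O(1+\sqrt t)$.

*Echoes and confirmations.* By Lemma 3.3, an echo to the true key follows a real beacon by one stage, and a confirmation follows one by two stages. These cost $O(1)$ per beacon. All other echoes go to suspects. By (1), they cost
$$O\Big(\sum_{\ell\ge0}\min\{2^\ell,\ t/2^\ell\}\Big)=O(1+\sqrt t).$$

*Attempts.* An attempt and its acknowledgment cost at most 2. At most $c$ attempts succeed, and each user has at most one unfinished attempt. A user's failures number at most its successes plus its final level $\ell$. If $\ell\ge1$, some failed attempt lasted at least $4^{\ell-1}$ rounds. By (3), $\ell=O(1+\log(1+t))=O(1+\sqrt t)$.

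Since $\gamma\ge1/2$, the total is $O(1+c+t^\gamma)$. $\square$

**Lemma 3.9.** *The number of bits sent is $O(L+JL/\alpha+\min\{T,(mJ)^{1-\gamma}T^\gamma\})$.*

*Proof.* Consider the chunks of one message that are current in epoch $i$. At most one was cut in an earlier epoch, and at most one ends the message. All others have $k_i$ bits. So at most $2L/\alpha+L/k_i$ chunks are current in the epoch.

Sum Lemma 3.8 over the channels, using $j_i\le64k_i$, $\ j_i=O(J)$ and the concavity of $x^\gamma$. This shows that each single epoch obeys the claimed bound. Hence so do the last seven epochs together.

For earlier epochs we simply count time steps. Epoch $i$ sends at most $m2^{k_i}\cdot36j_iq_i^2\le36\cdot2^{6k_i}$ bits. If $i\le i^*-7$, then $k_i\le k_{i^*-1}/64$. By Lemma 3.7, these epochs together send $O((L+T)^{18/64})=O(L+\sqrt T)$ bits. This is also within the claimed bound. $\square$

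Say that a round is *charged* to a chunk, and to its message, if the chunk is current and its recipient is running.

**Lemma 3.10.** *In one epoch, the number of rounds charged to any $c\ge1$ given chunks from Alice to Bob is $O(c+t)$.*

*Proof.* Consider only the part of the epoch in which Bob is running. Waiting for his key takes $O(1+t)$ rounds, by Lemma 3.4(a) and (2).

A failed attempt at level $\ell$ contains more than $j4^\ell$ flips, by Lemmas 3.4(b) and 3.3(a). Attempts are disjoint in time, so the failed ones take at most $3t$ rounds in all.

Match each successful or unfinished attempt at a level $\ell\ge1$ with the latest earlier failure at level $\ell-1$. This matching is injective, because after a success at level $\ell$, returning to that level requires a new failure at level $\ell-1$. These attempts therefore take at most $12t$ rounds.

What remains are the successful or unfinished attempts at level 0. Each chunk has at most one, and it takes at most two rounds. $\square$

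**Lemma 3.11.** *The time bounds of Theorem 1.1 hold.*

*Proof.* A message $\mu$ is *settled* at the first moment, not before its creation, at which its last chunk has been acknowledged or its recipient has stopped. We claim that there is a path $p$ ending in $\mu$ such that every round before $\mu$ is settled is charged to a message of $p$.

We argue by induction on the order of creation. Let $\mu'$ be the previous message with the same sender and recipient, if there is one. Let $r$ be the later of the creation of $\mu$ and the settling of $\mu'$. By Lemma 3.5, every round from $r$ until $\mu$ is settled is charged to $\mu$. There are three cases.

- If $r=0$, take $p=(\mu)$.
- If $r$ is the time at which $\mu'$ is settled, extend the path for $\mu'$.
- Otherwise $\mu$ was created in reaction to a message delivered at time $r$. That message was not settled before $r$, and we extend its path.

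This proves the claim.

Next we bound the time charged to $p$. Let $\Lambda_{p,i}$ be the total length of its chunks cut in epoch $i$. Let $T_{p,i}$ be the number of flips on its channels in that epoch. At most $2h_p+\Lambda_{p,i}/k_i$ of its chunks are current in epoch $i$. Apply Lemma 3.10 to each directed channel that carries one of them. Since a round takes $O(\sigma j_i)$ steps, the time charged to $p$ is
$$\sum_{i\le i^*}O(\sigma j_i)\Big(h_p+\frac{\Lambda_{p,i}}{k_i}+\frac{T_{p,i}}{j_i}\Big)=O\big(\sigma(h_pK+\Lambda_p+T_p)\big).$$
Here we used $j_i\le64k_i$ and $\sum_{i\le i^*}k_i=O(K)$.

An automaton terminates at time 0 or on the delivery of some message, which is no later than that message is settled. This proves the bound on output time.

After all messages are settled, a nonempty queue can lead only to a stopped user. On such a channel $e$, only an attempt already under way can still succeed. So at most two chunks are current from then on. Let $T_{e,i}$ be the number of flips on $e$ in epoch $i$, and let $T_e=\sum_iT_{e,i}$. By (3), these chunks take time
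$$\sum_{i\le i^*}O\big(\sigma j_i(1+T_{e,i}/j_i)^{1/\gamma}\big)=O\big(\sigma(K+T_e^{1/\gamma})\big).$$
The channel $e$ carries a message, so it lies on a path. This proves the bound on stopping time. $\square$

*Proof of Theorem 1.1.* By Lemma 3.1, with probability at least $1-\delta$ no failure event occurs. In that case the three parts are Lemmas 3.6, 3.9 and 3.11. $\square$

## 4 Lower Bounds

In $\pi_n$, channel $e$ separates the *left* users $1,\dots,e$ from the *right* users $e+1,\dots,n$.

### 4.1 The Logarithmic Overhead

If few bits cross a channel in a short time, the adversary can guess all of its traffic. She can then mount a man-in-the-middle attack like the one in [8].

*Proof of Theorem 1.2.* Let $\tau=\lfloor\sigma\log(1/\delta)\rfloor$ and $\beta=8B/m$. Consider the noiseless runs, with all free bits 0, on the all-0 and all-1 inputs. Call a run *good* if its outputs are correct and meet the time and bit bounds.

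Count bits only in good runs. Some channel $e$ then carries at most $2B/m$ bits in expectation, summed over the two inputs. By Markov's inequality, on each input, with probability at least $1/2$ the run is good and sends at most $\beta$ bits on $e$.

A *pattern* is a word in $\{\text{silent},0,1\}^\tau$ describing the actions on $e$. Put $\theta=1/(16\sigma)$. The number $P$ of patterns with at most $\beta$ sent bits satisfies
$$P\le\theta^{-\beta}(1+2\theta)^\tau\le(16\sigma)^\beta\delta^{-1/4}.$$
For each $z\in\{0,1\}$, there is thus a pattern $\rho_z$ with the following property. On the all-$z$ input, with probability at least $1/(2P)$, the pattern is $\rho_z$ and user $e+1$ outputs $z$ by time $\tau$.

A pattern determines what both sides receive on $e$. So this event is a product $U_z\times V_z$ of a set of left coins and a set of right coins.

Now give the left users input 0 and the right users input 1. Let $\rho$ take the left's actions from $\rho_0$ and the right's from $\rho_1$. Choose flips and free bits on $e$ so that, if the actions follow $\rho$, the left receives what it did under $\rho_0$ and the right receives what it did under $\rho_1$. This choice is made in advance and uses at most $\tau$ flips.

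If the coins lie in $U_0\times V_1$, then by induction on time the actions do follow $\rho$, and user $e+1$ wrongly outputs 1. Hence $\delta\ge(2P)^{-2}$.

This gives $P\ge8$, so $\beta\ge1$. It also gives $(16\sigma)^\beta\ge\delta^{-1/4}/2\ge\delta^{-1/8}$. Therefore
$$B\ge\frac m8\max\Big\{1,\frac{\log(1/\delta)}{8\log(16\sigma)}\Big\}.\qquad\square$$

### 4.2 The Dependence on Noise

Here the adversary hides each endpoint among many simulated copies of it. This is an interactive form of symmetrization in list decoding [11]. We combine it with the splitting of information over independent coordinates, as in [5].

*Proof of Theorem 1.3.* Let $\beta$ be the floor in the statement. We may assume $\beta\ge1$. Put $H=1+\beta\log(\tau+1)$ and $s=\lceil200H\rceil$. Then $s\le401\beta\log(\tau+1)$, so $2s\beta m\le T$. Choose the inputs uniformly at random.

The *signal* of an endpoint of $e$ is the word in $\{0,1\}^\tau$ marking the steps at which it sends a 1. Under additive silence, the listener receives this signal XOR the flips. To *cap* $e$ is to suppress each endpoint's transmissions on $e$ after its first $\beta$ bits.

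With $e$ capped, the *left record* consists of the left signal and $x_e$. The *right record* consists of the right signal and the output of user $e+1$ by time $\tau$, taken to be 0 if there is none. Each record has at most $2^H$ possible values, and its signal is supported on the steps of its own direction.

*The noise.* Suppose we are given distributions $\mu_e$ on left records and $\nu_e$ on right records, for every $e$. On channel $e$, draw $s-1$ independent samples from each, and flip the XOR of all their signals. Do this independently on all channels. It uses at most $T$ flips.

Define $\mu'_e$ as the law of the left record in the following experiment. Run only the left users, with this noise on their internal channels and with $e$ capped. On $e$, feed them the XOR of the signals of $s$ independent samples from $\nu_e$. Define $\nu'_e$ symmetrically.

The map $(\mu_e,\nu_e)_e\mapsto(\mu'_e,\nu'_e)_e$ is continuous on a product of simplices. By Brouwer's theorem it has a fixed point, which the adversary uses.

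*One capped channel.* Fix $e$, and run the whole network with this noise and with only $e$ capped. The left users' inputs, coins and internal noise, together with the $s-1$ samples from $\nu_e$, define a random map $F$ from right records to left records. Define $G$ symmetrically. The maps $F$ and $G$ are independent.

Each side's actions depend only on what it received earlier. So the actual pair of records is the unique solution of $u=F(v)$ and $v=G(u)$. Its law is
$$P(u,v)=\Pr[F(v)=u]\,\Pr[G(u)=v].$$

Let $Q=\mu_e\times\nu_e$, and put
$$Q_1(u,v)=\nu_e(v)\Pr[F(v)=u],\qquad Q_2(u,v)=\mu_e(u)\Pr[G(u)=v].$$
Under $Q_1$, the record $u$ has law $\mu_e$, by the fixed-point property. It depends symmetrically on $s$ independent samples $v_1,\dots,v_s$, one of which is $v$. By independence,
$$s\,I(u;v)=\sum_hI(u;v_h)\le I(u;v_1,\dots,v_s)\le H.$$
Pinsker's inequality bounds the total variation distance between $Q_1$ and $Q$ by $\sqrt{H/(2s)}\le1/20$. The same holds for $Q_2$.

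On the support of $Q$, write $r_i=Q_i/Q$, so that $P=Qr_1r_2$. For nonnegative $r_1,r_2$ we have $(1-r_1r_2)^+\le(1-r_1)^++(1-r_2)^+$. Hence the total variation distance between $P$ and $Q$ is
$$\sum(Q-P)^+\le\sum(Q-Q_1)^++\sum(Q-Q_2)^+\le1/10.$$
Under $Q$, the bit $x_e$ is uniform and independent of the output. So in the capped run, user $e+1$ outputs $x_e$ by time $\tau$ with probability at most $0.6$.

*Removing the cap.* Call an uncapped run *good* if its outputs are correct and meet the time and bit bounds. This has probability at least $0.9$. A run that sends at most $\beta$ bits on $e$ coincides with the capped run. So with probability at least $0.3$, the run is good and sends more than $\beta$ bits on $e$.

The noise distribution is the same for every $e$. Summing over the channels gives $B\ge0.3m\beta$. $\square$

For $\delta=1/10$, Theorem 1.1 simulates $\pi_n$ with $O(m+\sqrt{mT})$ bits in time polynomial in $n$ and $T$. Under additive silence, this is within a factor $O(\sqrt{\log(nT)})$ of the best possible at polynomial latency, once $T$ exceeds a sufficiently large multiple of $m\log(nT)$.

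## 5 Conclusion and Future Work

Against noise fixed in advance, the part of the communication caused by $T$ flips can be held to $\tilde O(\sqrt{mT})$, with outputs still arriving in time linear in $T$. An arbitrarily small polynomial slowdown also removes the logarithmic overhead on short messages, and some polynomial slowdown is necessary for this.

Three questions remain. First, is the exponent $1/2$ also optimal under the silence convention of [1]? Our lower bound covers only additive silence. Second, must a cost of $T^\gamma$ come with a stopping time of $T^{1/\gamma}$? Third, can the codes of Lemmas 2.1 and 2.3 be replaced by explicit, efficiently decodable ones?
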